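# Wavelength Capacity of an Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

How many wavelengths can one attention head select? Near rank collapse, a Transformer block multiplies each token frequency by a gain matrix. Turan, Abel and Ovsjanikov showed that a head with a monotone positional spectrum is never band-pass when the feed-forward Jacobian is scalar. We remove that assumption and determine the exact capacity. In width $d$, a head of rank $r$ has at most
$$\lfloor r^2/2\rfloor+\lfloor r(d-r)/2\rfloor$$
isolated bands of amplified frequencies, and this number is attained for every $1\le r\le d$. Distributing the same rank over any number of ALiBi heads adds at most $r/2+1$ bands. For reaction–diffusion systems with $d$ diffusing species, we show that the maximum is exactly $\lfloor d^2/4\rfloor$. Finally, we make the bands programmable. On $N$ tokens, one head with bounded weights and width $O(\sqrt N)$ amplifies any prescribed set of intermediate frequencies and damps all the others. Its width and its rate of selection are optimal up to constants.

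## 1 Introduction

When a Transformer escapes rank collapse, some token patterns grow faster than others. Turan, Abel and Ovsjanikov [1] describe this selection by a matrix dispersion relation $J(q)$, assembled from the positional encoding, the output–value (OV) matrices and the Jacobian of the feed-forward network (FFN). In their experiments, initializations whose dispersion relation matches the task learn faster. It therefore matters which dispersion relations an architecture can have.

For a single head, Proposition 4.4 of [1] gives a restrictive answer. If the positional spectrum is real and monotone and the FFN Jacobian is a multiple of the identity, the largest gain occurs at frequency $0$ or $\pi$. To reach intermediate wavelengths, [1] turns to other encodings or to several heads. How far can one head go when the FFN may mix features, and how much do further heads then add?

We show that the capacity is governed by the product of width and OV rank. A full-rank head can amplify about $d^2/2$ separate bands, although its gain matrix has only $d$ eigenvalues.

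We make three contributions. (1) We determine the maximal number of bands for every width and rank, and bound the gain from additional heads (Secs. 4.1–4.2). (2) We solve the corresponding problem for Turing's reaction–diffusion systems (Sec. 4.3). (3) We construct an explicit head that stores an arbitrary set of frequencies in its FFN weights, and prove matching lower bounds on its size and depth (Sec. 5).

## 2 Related Work

**Spectral selection in Transformers.** Self-attention is often described as a low-pass filter [2]. The analysis of [1] allows a single monotone head to be low-pass or high-pass. We use its linearization and leave the FFN Jacobian unrestricted.

**Stability intervals of matrix pencils.** For one head, our question asks how often a real pencil $A+\lambda B$ can lose and regain stability. Upper bounds of quadratic order are classical. Hershkowitz and Schneider [3] bound the inertia changes of a complex $d\times d$ pencil by $d^2$, under nonsingularity assumptions. Guardian maps [4] and $D$-decomposition [5] give related algebraic counts, and our upper bounds start from the same polynomials.

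For rank one, the tight bound is $\lceil d/2\rceil$ stability intervals; see Bu, Mesbahi and Mesbahi [6] and the earlier work discussed there. For general rank, the best construction we know is that of Duan, Chen and Huang [7], with $\lfloor d/2\rfloor+1$ intervals in continuous time. In their examples $\lambda$ enters only the constant coefficient of the characteristic polynomial, and they leave the general case open. We obtain the exact maxima for every rank, in both discrete and continuous time. Our full-rank construction perturbs a weighted cyclic matrix of the kind they use.

**Designing instabilities.** That two coupled species can select a wavelength is Turing's observation [8]. Conditions and constructions for Turing and wave instabilities with many species appear in [9, 10]; we count the bands. We also borrow two tools: interpolation on a checkerboard of Chebyshev points, as for the Xu and Padua points [11, 12], and the instability bubbles created by eigenvalue collisions in Hamiltonian systems [13].

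## 3 Setup: Bands of a Dispersion Relation

**The block.** Tokens $x_1,\dots,x_N\in\mathbb R^d$ lie on a ring and are updated by
$$y_i=x_i+\sum_{h=1}^H\sum_j\mathsf A^{(h)}_{ij}(X)M_hx_j,\qquad x_i^+=y_i+\phi(y_i).$$
Here $\mathsf A^{(h)}$ is softmax attention with a relative positional bias, and $M_h$ is the OV matrix. At a collapsed fixed point, each head acts by convolution with a probability kernel. We define that kernel on $\mathbb Z$ and periodize it, so the ring samples its Fourier symbol $\lambda_h(q)$ at $q=2\pi k/N$.

By [1, Theorem 4.5], the linearized block multiplies frequency $q$ by
$$J(q)=C\Big(I+\sum_h\lambda_h(q)M_h\Big),$$
where $C$ is the Jacobian of $y\mapsto y+\phi(y)$. Every real $C$ occurs: take $\phi(y)=(C-I)\tanh y$ and the fixed point $0$.

A head is *monotone* if its symbol is real and strictly decreasing on $[0,\pi]$. An example is bidirectional ALiBi [14] with slope $m>0$, for which
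$$\lambda(q)=\frac{\cosh m-1}{\cosh m-\cos q}.\tag{1}$$

**Bands.** A matrix is *stable* if its spectral radius $\rho$ is below $1$, and *unstable* if $\rho>1$. In continuous time, we instead use the sign of the largest real part of an eigenvalue.

A family $F(t)$ *has $n$ bands* if there are points
$$t_0<t_1<\dots<t_{2n}$$
such that $F(t_l)$ is stable for even $l$ and unstable for odd $l$. We call these points *witnesses*. The number of bands is the largest such $n$. Thus each band has damped frequencies on both sides, and bands persist under small perturbations of the weights.

**One head is an arbitrary pencil.** For a single head, $J(q)=F(\lambda(q))$ with $F(\lambda)=C+\lambda CM$. Conversely, take a real pencil $A+\lambda B$ with $n\ge1$ bands. An affine change of $\lambda$ sends $t_0,t_{2n}$ to $\lambda(\pi),\lambda(0)$. After a small perturbation, $A$ is invertible, and we may put $C=A$ and $M=A^{-1}B$. Counting the bands of any fixed monotone head is therefore the same as counting those of a pencil of the same rank.

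## 4 The Number of Bands

### 4.1 Feature mixing gives one head quadratically many bands

If $C$ commutes with $M$, the eigenvalues of $F(\lambda)$ are affine in $\lambda$. Then $\rho(F(\lambda))$ is convex and there are no bands. This is the mechanism behind the restriction in [1].

Without commutativity, two features already suffice to select any wavelength. With $x=(\lambda-\lambda(q_c))/2$, the pencil
$$\begin{pmatrix}0&1+x\\1-x&0\end{pmatrix}$$
has spectral radius $\sqrt{1-x^2}$, with its unique maximum at $q_c$. The following theorem gives the limit of this effect.

**Theorem 4.1 (Capacity of one head).** *Fix a monotone head and integers $1\le r\le d$. Over all real $C$ and all real $M$ of rank at most $r$, the maximal number of bands of $J$ on $[0,\pi]$ is*
$$n_\star(d,r)=\Big\lfloor\frac{r^2}{2}\Big\rfloor+\Big\lfloor\frac{r(d-r)}{2}\Big\rfloor .$$
*Moreover, over real $d\times d$ pencils with $\operatorname{rank}B\le r$, the maximal number of components of $\{\lambda\in\mathbb R:\rho(A+\lambda B)<1\}$ is $n_\star(d,r)+1$.*

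We always have $rd/2-1\le n_\star(d,r)\le rd/2$, with equality on the right for even $r$. Rank one recovers the $\lceil d/2\rceil$ intervals of [6].

The construction starts from the characteristic polynomial $z^d+T_d(\lambda)$, where $T_d$ is the Chebyshev polynomial. At each of the $d-1$ interior extrema of $T_d$, all $d$ roots touch the unit circle together. We perturb the polynomial so that every real root and every conjugate pair leaves the disc at a different value of $\lambda$. Each extremum then splits into about $d/2$ bands. The proof is in Apps. A–C.

### 4.2 Additional heads add little

Different ALiBi slopes give linearly independent symbols, so many heads might be expected to produce many more bands. At a fixed total rank, they do not.

**Proposition 4.2 (Many heads).** *A block with any number of bidirectional ALiBi heads, with arbitrary slopes and total rank $R=\sum_h\operatorname{rank}M_h$, has at most $R(d+1)/2$ bands. For $R\le d$, this exceeds $n_\star(d,R)$ by at most $R/2+1$.*

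In the standard architecture $R\le d$. No choice of heads then gives more than $d(d+1)/2$ bands, while one full-rank head attains $\lfloor d^2/2\rfloor$.

### 4.3 Reaction–diffusion systems have half the full-rank capacity

A reaction–diffusion system with reaction Jacobian $A$ and diagonal diffusion matrix $D\ge0$ has the continuous-time dispersion relation $A-k^2D$, where $k\ge0$ is the wavenumber.

**Theorem 4.3 (Capacity of a Turing system).** *With $d$ species, of which $r\ge1$ diffuse, the maximal number of bands is*
$$n_{\rm rd}(d,r)=\Big\lfloor\frac{r^2}{4}\Big\rfloor+\Big\lfloor\frac{r(d-r)}{2}\Big\rfloor ,$$
*and it is attained with $A$ stable. Over all real pencils $A+\lambda B$ with $\operatorname{rank}B\le r$, the maximal number of continuous-time stability intervals is $n_{\rm rd}(d,r)+1$.*

In particular, cross-diffusion does not raise the maximum. At full rank, the numbers of bands compare as follows.

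| Dimension $d$ | 2 | 3 | 4 | 8 | 64 |
|---|---|---|---|---|---|
| One head, scalar FFN Jacobian [1] | 0 | 0 | 0 | 0 | 0 |
| One head, exact maximum | 2 | 4 | 8 | 32 | 2048 |
| Continuous time, construction of [7] | 1 | 1 | 2 | 4 | 32 |
| Continuous time, exact maximum | 1 | 2 | 4 | 16 | 1024 |

## 5 Past Counting: Programming the Amplified Frequencies

The extremal bands of Theorem 4.1 come from a small perturbation. We control neither their individual positions nor their strength. Both can be controlled at the cost of a constant factor in their number.

### 5.1 One FFN weight per frequency

Below, $c_0$ is an absolute constant and $\|\cdot\|$ is the operator norm.

**Theorem 5.1 (Programmable head).** *Let $K,r$ be integers with $200(1+\log5K)\le r\le\sqrt K$, and let $S\subseteq[-1,1]$. There are explicit real matrices $C,M$ of size $d\le12K/r$, with*
$$\operatorname{rank}M=r,\qquad\|M\|=\tfrac12,\qquad\|C\|,\|C^{-1}\|\le4,$$
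*such that $F(\lambda)=C(I+\lambda M)$ satisfies the following for $\lambda\in[-1,1]$.*

1. *If $\lambda\in S$, then $\rho(F(\lambda))\ge e^{1/(27K)}$.*
2. *If $\operatorname{dist}(\lambda,S)\ge65/K$, then $\|F(\lambda)^L\|\le c_0K^{5/2}e^{-L/(27K)}$ for every $L\ge0$.*

*The matrix $M$ does not depend on $S$.*

The construction works like a vernier scale. One set of eigenvalues is fixed, and a second set, with slightly different spacing, slides past it as $\lambda$ varies. Each pair collides at its own value of $\lambda$. One entry of $C$ decides whether that collision produces growth.

### 5.2 Its size and depth are optimal

**Proposition 5.2 (Lower bounds).** *Fix a monotone symbol with range $[\lambda_c-w,\lambda_c+w]$, and let $0<\gamma<w$.*

1. *There is a set $S$ in this range such that any head that is unstable on $S$, and stable at all points of the range at distance at least $\gamma$ from $S$, satisfies $rd\ge2\lfloor w/\gamma\rfloor$.*
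2. *Let $P(\lambda)$ be a product of $L$ linearized blocks whose heads have this symbol. Their width, weights and number of heads are arbitrary, and they need not be tied. Then*
$$\|P(\lambda_c)\|\le\Big(\frac{w+\gamma}{w-\gamma}\Big)^{L/2}\max_{\gamma\le|\lambda-\lambda_c|\le w}\|P(\lambda)\|.$$

At resolution $\gamma=65/K$, one therefore needs $rd=\Omega(K)$. To amplify the selected frequencies by a factor $\Xi\ge K$ over the rejected ones, one needs depth $\Omega(K\log\Xi)$. Theorem 5.1 meets both bounds at once with a single tied block.

**Corollary 5.3 (Square-root width).** *Fix an ALiBi slope and $0<q_0<\pi/2$. For large $N$, let $\Sigma$ be any set of ring frequencies in $[q_0,\pi-q_0]$. There is a single head of width $O(\sqrt N)$, with $C$, $C^{-1}$ and $M$ bounded, such that $\rho(J(q))\ge1+c/N$ on $\pm\Sigma$ and $\rho(J(q))\le1-c/N$ at every other ring frequency. The constants, including $c>0$, depend only on the slope and $q_0$.*

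*For some $\Sigma$, width $\Omega(\sqrt N)$ is necessary, even with any number of ALiBi heads of total rank at most $d$.*

The proofs for this section are in App. D.

## 6 Conclusion

The restriction of one head to the spectral edges disappears once the FFN mixes features. The number of selectable bands is then essentially half the product of width and OV rank, and splitting the rank among heads cannot raise it much. Up to a constant factor, all of this capacity can be programmed with bounded weights.

These results concern the linearization at a collapsed state, with symmetric kernels and periodic boundaries. They do not say which amplified modes survive nonlinear competition, or whether training finds these weights. The constants in Theorem 5.1 are not optimized, and its hypothesis requires large $K$.

## A Proofs of the upper bounds

Let $F(\lambda)=A+\lambda B$ be real, with $\operatorname{rank}B\le r$ and eigenvalues $z_1,\dots,z_d$. In discrete and continuous time respectively, put
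$$G(\lambda)=\prod_{i\le j}(1-z_iz_j),\qquad G(\lambda)=\prod_{i\le j}(z_i+z_j).$$
The function $G$ is nonzero wherever $F$ is stable. The *boundary* means the unit circle or the imaginary axis, respectively.

**Lemma A.1.** *$G$ is a polynomial. Its degree is at most $r(d+1)$ in discrete time, and at most $r(d-r)+r(r+1)/2$ in continuous time. If $F(\lambda_0)$ has $u$ eigenvalues on the boundary, counted with multiplicity, then $G$ vanishes at $\lambda_0$ to order at least $u/2$.*

*Proof.* Choose a basis with $Be_i=0$ for $i>r$. The symmetric square has basis $e_ie_j$, $i\le j$.

In discrete time, $G$ is the determinant of $e_ie_j\mapsto e_ie_j-(Fe_i)(Fe_j)$. The column $e_ie_j$ has degree at most $\mathbf 1_{i\le r}+\mathbf 1_{j\le r}$, and these numbers sum to $r(d+1)$.

In continuous time, $G$ is the determinant of $e_ie_j\mapsto(Fe_i)e_j+e_i(Fe_j)$. Every column is affine, and only the $r(d-r)+r(r+1)/2$ columns with $i\le r$ can be nonconstant.

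For the last claim, write $G(\lambda)=\Gamma(\chi_\lambda)$, where $\chi_\lambda$ is the characteristic polynomial and $\Gamma$ is a polynomial in its coefficients. Consider a real monic $\chi$ with simple roots, $u$ of them on the boundary. The roots are locally analytic in the coefficients. At least $u/2$ factors of $\Gamma$ vanish at $\chi$: one for each real boundary root and one for each conjugate pair. Hence all derivatives of $\Gamma$ of order less than $u/2$ vanish at $\chi$.

Every real monic polynomial with $u$ boundary roots is a limit of such $\chi$. Indeed, conjugate pairs can slide along the boundary, and a multiple real boundary root splits into such pairs and at most one real root. The same derivatives therefore vanish at $\chi_{\lambda_0}$. ∎

**Upper bounds in Theorems 4.1 and 4.3.** Let $F$ have witnesses $t_0<\dots<t_{2n}$. After a small perturbation, $B$ has rank $r$ and $r$ eigenvalues with nonzero real part. There is a zero of $G$ between any two consecutive witnesses, which gives $2n$ zeros in $(t_0,t_{2n})$.

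Further zeros must lie outside this interval. Let $u_\pm$ be the number of eigenvalues strictly beyond the boundary as $\lambda\to\pm\infty$. Since $F(\lambda)/|\lambda|\to\pm B$, we have $u_+,u_-\ge r$ in discrete time and $u_++u_-\ge r$ in continuous time.

The number of eigenvalues beyond the boundary is zero at $t_0$ and $t_{2n}$, and is locally constant off the zeros of $G$. Across a zero it changes by at most the number of boundary eigenvalues there. By Lemma A.1, the two outer half-lines contain at least $\lceil u_-/2\rceil$ and $\lceil u_+/2\rceil$ zeros, counted with multiplicity. In the two cases we obtain
$$2n+2\lceil r/2\rceil\le r(d+1),\qquad 2n+\lceil r/2\rceil\le r(d-r)+\frac{r(r+1)}2 .$$
These rearrange to $2n\le r(d-r)+2\lfloor r^2/2\rfloor$ and $2n\le r(d-r)+2\lfloor r^2/4\rfloor$, as required.

If the stable set has at least $n+1$ components, pick points in $n+1$ of them and non-stable points in between. For small $\epsilon>0$, these are witnesses for $(1+\epsilon)F$ in discrete time, or for $F+\epsilon I$ in continuous time. This gives the bounds on components. ∎

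**Proof of Proposition 4.2.** Form $G$ from the eigenvalues of $C(I+\sum_h\lambda_hM_h)$. By Lemma A.1, its degree in the variable $\lambda_h$ is at most $(d+1)\operatorname{rank}M_h$. Substitute (1) and multiply by the positive function
$$\prod_h(\cosh m_h-\cos q)^{(d+1)\operatorname{rank}M_h}.$$
The result is a polynomial in $\cos q$ of degree at most $R(d+1)$. It is nonzero at a stable witness and vanishes between consecutive witnesses. Hence $2n\le R(d+1)$. The comparison follows from $n_\star(d,R)\ge Rd/2-1$. ∎

## B The full-rank construction

Let $d\ge2$. Let $\mathcal Q$ be the affine space of real polynomials $z^d+h(z,\lambda)$, where $h$ has total degree at most $d$ and degree at most $d-1$ in $z$. Put $p_0=z^d+T_d(\lambda)$.

### B.1 Nearby polynomials come from pencils

**Lemma B.1.** *Every $p\in\mathcal Q$ sufficiently close to $p_0$ equals $\det(zI-A-\lambda B)$ for some real $d\times d$ matrices $A,B$.*

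*Proof.* Factor $-T_d=w_1\cdots w_d$ into real affine functions. Their roots are distinct. With indices modulo $d$, define $F_0(\lambda)e_i=w_i(\lambda)e_{i+1}$. Then $F_0^d=-T_dI$, the characteristic polynomial of $F_0$ is $p_0$, and
$$\operatorname{adj}(zI-F_0)=\sum_{l=0}^{d-1}z^{d-1-l}F_0^l.$$
The entries of this adjugate are the polynomials $z^{d-1-l}w_{s+1}\cdots w_{s+l}$.

Fix $0\le l\le d-1$. We claim that the products $\pi_s=w_{s+1}\cdots w_{s+l}$, $0\le s\le l$, are linearly independent. Otherwise $\sum_{s\le m}c_s\pi_s=0$ for some $1\le m\le l$ with $c_m\ne0$. Dividing by the common factor $w_{m+1}\cdots w_l$ gives
$$\sum_{s=0}^m c_s\,(w_{s+1}\cdots w_m)(w_{l+1}\cdots w_{l+s})=0.$$
At the root of $w_m$, all terms with $s<m$ vanish. The last term does not, because none of $l+1,\dots,l+m$ is congruent to $m$ modulo $d$. This is a contradiction.

The $\pi_s$ thus span all polynomials in $\lambda$ of degree at most $l$. So the adjugate entries span all polynomials in $(z,\lambda)$ of total degree at most $d-1$. The differential of $(A,B)\mapsto\det(zI-A-\lambda B)$ at $F_0$ is
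$$(\dot A,\dot B)\mapsto-\operatorname{tr}\big[\operatorname{adj}(zI-F_0)(\dot A+\lambda\dot B)\big].$$
Its image contains those polynomials and their multiples by $\lambda$, so it is the whole tangent space of $\mathcal Q$. The submersion theorem finishes the proof. ∎

### B.2 Interpolation at the contact points

Put $\theta_j=j\pi/d$ and $\xi_k=\cos\theta_k$, so that $T_d(\xi_k)=(-1)^k$. Define
$$\mathcal P=\{(j,k):0\le j\le d,\ 1\le k\le d-1,\ j+k\text{ odd}\}.$$
The roots of $p_0(\cdot,\xi_k)$ are simple. They are the numbers $e^{\pm i\theta_j}$ with $(j,k)\in\mathcal P$. The set $\mathcal P$ is a checkerboard in a $(d+1)\times(d-1)$ grid and contains the corner $(0,1)$. Hence
$$|\mathcal P|=\lceil(d^2-1)/2\rceil=\lfloor d^2/2\rfloor.$$

**Lemma B.2.** *The values $\operatorname{Re}h(e^{i\theta_j},\xi_k)$, $(j,k)\in\mathcal P$, can be prescribed arbitrarily by a real polynomial $h$ of total degree at most $d-1$.*

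*Proof.* The functions $\cos(a\theta_j)\sin(b\theta_k)$, with $0\le a\le d$ and $1\le b\le d-1$, form the discrete cosine–sine basis of the full grid. Replacing $(a,b)$ by $(d-a,d-b)$ multiplies such a function by $-(-1)^{j+k}$, which equals $1$ on $\mathcal P$. Therefore those with $a+b\le d$ span all functions on $\mathcal P$.

After division by $\sin\theta_k\ne0$, they are the real parts of $z^aU_{b-1}(\lambda)$ at the given points. Here $U_{b-1}$ is the Chebyshev polynomial of the second kind, so the total degree is $a+b-1\le d-1$. ∎

### B.3 Separating the contacts

**Proposition B.3.** *There is a real $d\times d$ pencil with $\lfloor d^2/2\rfloor$ bands in discrete time.*

*Proof.* Consider
$$p_\epsilon=p_0+\epsilon h_1+\epsilon^2h_2\in\mathcal Q,\qquad h_1=\lambda z^{d-1}+zT_{d-1}(\lambda),$$
where $h_2$ will be chosen by Lemma B.2. For $(j,k)\in\mathcal P$, let $z(\epsilon,s)$ be the analytic root of $p_\epsilon(\cdot,\xi_k+s)$ with $z(0,0)=e^{i\theta_j}$. We expand $g_{jk}=\log|z|$ to second order.

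At $\epsilon=0$ we have $z=e^{i\theta_j}|T_d(\xi_k+s)|^{1/d}=e^{i\theta_j}+O(s^2)$, and
$$g_{jk}(0,s)=-a_ks^2+O(s^3),\qquad a_k=\frac{d}{2\sin^2\theta_k}>0.$$
Implicit differentiation, with $z^d=-T_d$, gives
$$\partial_\epsilon g_{jk}(0,s)=\frac{\operatorname{Re}h_1(z(0,s),\xi_k+s)}{d\,T_d(\xi_k+s)}.$$
Now $\operatorname{Re}h_1(e^{i\theta_j},\lambda)=\cos\theta_j\,[(-1)^j\lambda+T_{d-1}(\lambda)]$. Also
$$T_{d-1}(\xi_k)=(-1)^k\xi_k,\qquad T_{d-1}'(\xi_k)=(-1)^{k+1}(d-1).$$
Since $j+k$ is odd, the bracket vanishes at $\xi_k$ and has derivative $(-1)^jd$ there. Thus
$$\partial_\epsilon g_{jk}(0,s)=-s\cos\theta_j+O(s^2).$$

The polynomial $h_2$ first enters at order $\epsilon^2$, through the same differentiation formula. For bounded $t$ we obtain
$$g_{jk}(\epsilon,\epsilon t)=\epsilon^2\Big[-a_kt^2-t\cos\theta_j+c_{jk}+\frac{(-1)^k}{d}\operatorname{Re}h_2(e^{i\theta_j},\xi_k)\Big]+O(\epsilon^3),$$
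where $c_{jk}$ does not depend on $h_2$. This parabola has its vertex at $\tau_{jk}=-\cos\theta_j/(2a_k)$. For fixed $k$ these vertices are distinct.

Choose $\delta>0$ so that vertices with the same $k$ are at least $3\delta$ apart, and choose $0<\eta<\min_ka_k\delta^2$. By Lemma B.2, we can pick $h_2$ so that
$$g_{jk}(\epsilon,\epsilon t)=\epsilon^2\big[\eta-a_k(t-\tau_{jk})^2\big]+O(\epsilon^3)\qquad\text{for all }(j,k)\in\mathcal P.$$
Near $\xi_k$, these branches and their conjugates account for all $d$ roots.

For small $\epsilon>0$, there is therefore a root outside the unit circle at $\lambda=\xi_k+\epsilon\tau_{jk}$, and all roots are inside it at $\lambda=\xi_k+\epsilon(\tau_{jk}\pm\delta)$. These $|\mathcal P|$ triples of points lie in disjoint intervals. Lemma B.1 realizes $p_\epsilon$ by a pencil, which has $|\mathcal P|$ bands. ∎

## C Adding features: proofs of Theorems 4.1 and 4.3

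**Lemma C.1.** *In discrete or continuous time, let $F=A+\lambda B$ have $n\ge0$ bands. Suppose $B$ has rank $r\ge1$ and $r$ distinct nonzero eigenvalues.*

1. *Some real pencil $A'+\lambda(B\oplus0_2)$ has $n+r$ bands, and the last diagonal entry of $A'$ is positive.*
2. *Some real pencil $A'+\lambda(B\oplus0_1)$ has $n+\lfloor r/2\rfloor$ bands.*

*Proof.* Put $\zeta=i$ in case 1. In case 2, put $\zeta=1$ in discrete time and $\zeta=0$ in continuous time. Let $P(\lambda)=\det(\zeta I-F(\lambda))$.

*Genericity.* We may assume that $P$ has degree $r$ and simple nonzero roots $\mu_1,\dots,\mu_r$, and in case 1 that $\mu_k\ne\bar\mu_l$ for all $k,l$. These conditions say that certain polynomials in the entries of $A$ do not vanish. For $A=aI$ the roots are $(\zeta-a)/b_k$, where the $b_k$ are the nonzero eigenvalues of $B$, so the conditions hold for all but finitely many real $a$. They therefore hold on a dense set of $A$, and a small perturbation preserves the witnesses.

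*Available responses.* The matrix $Y=(\zeta I-A)^{-1}B$ has independent eigenvectors $x_k$ with eigenvalues $1/\mu_k$. Choose $v$ with $v^\top x_k=1$ for all $k$, and put $u=(\zeta I-A)\sum_kc_kx_k$. Then
$$e+v^\top(\zeta I-F(\lambda))^{-1}u=e+\sum_k\frac{c_k}{1-\lambda/\mu_k}.\tag{2}$$
By partial fractions, every function $h/P$ with $\deg h\le r$ has this form for suitable scalars $e,c_k$. If $\zeta$ and $h$ are real, choose conjugate eigenvectors for conjugate roots and real ones for real roots. Then $e$ and $u$ are real, and $v$ can be replaced by its real part.

*New witnesses.* Put $m=r$ in case 1 and $m=\lfloor r/2\rfloor$ in case 2. Choose $t_{2n}<t_{2n+1}<\dots<t_{2n+2m}$ so close to $t_{2n}$ that $F$ is stable at all of them. Let $Q$ have degree $2m$, leading coefficient $-1$, and one root in each of the $2m$ new gaps. Then $Q<0$ at the old witnesses and at the new even ones, while $Q>0$ at the new odd ones.

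Consider the real pencil
$$F_\epsilon(\lambda)=\begin{pmatrix}F(\lambda)&\epsilon U\\V&\Omega+\epsilon E\end{pmatrix},$$
where $\Omega=\left(\begin{smallmatrix}-1&2\\-1&1\end{smallmatrix}\right)$ in case 1 and $\Omega=(\zeta)$ in case 2. In both cases $\zeta$ is a simple eigenvalue of $\Omega$. Let $x,y$ be right and left eigenvectors with $y^\top x=1$, taking $x=y=1$ in case 2.

We can choose real $U,V,E$ with $Ux=u$, $y^\top V=v^\top$ and $Ex=ex$. In case 1 this is possible for arbitrary complex $u,v,e$, because $x,\bar x$ and $y,\bar y$ are bases of $\mathbb C^2$.

Where $F(\lambda)$ is stable, $\zeta$ is a simple eigenvalue of $F_\epsilon(\lambda)$ at $\epsilon=0$. Its right eigenvector is $(0,x)$ and its left eigenvector is $(v^\top(\zeta I-F)^{-1},y^\top)$. Its derivative with respect to $\epsilon$ is therefore the function (2).

In case 2, choose that function to be $Q/P$. At stable points $P>0$, so the eigenvalue moves outward when $Q>0$ and inward when $Q<0$.

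In case 1, the real rational function $Q/(P\bar P)$ is bounded at infinity, and its poles $\mu_k,\bar\mu_k$ are at most simple. Pairing conjugate partial fractions gives $h$ of degree at most $r$ with
$$\operatorname{Re}(h/P)=Q/|P|^2\quad\text{on }\mathbb R.$$
Choose (2) to be $\omega h/P$, where $\omega$ is the outward unit normal to the boundary at $i$. Again the eigenvalue and its conjugate move outward when $Q>0$ and inward when $Q<0$.

For small $\epsilon>0$, the old unstable witnesses remain unstable, and at all the other points stability is decided by the sign of $Q$. This gives $n+m$ bands. In case 1, the last diagonal entry is $1+O(\epsilon)>0$. ∎

Starting from size $r$, apply part 1 a total of $\lfloor(d-r)/2\rfloor$ times, and part 2 once if $d-r$ is odd. This reaches size $d$ and adds $\lfloor r(d-r)/2\rfloor$ bands. It remains to supply the starting pencils.

**Proof of Theorem 4.1.** For $r\ge2$, use Proposition B.3 in size $r$, and perturb $B$ to have distinct nonzero eigenvalues. For $r=1$, use $F(\lambda)=\lambda$. The extended pencil has $n_\star(d,r)$ bands, and hence at least $n_\star(d,r)+1$ stable components. Sec. 3 converts it into a head, and App. A gives the matching upper bounds. ∎

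**Proof of Theorem 4.3.** We construct pencils $A-\lambda D$ of size $r$ with $\lfloor r^2/4\rfloor$ bands, where $D$ is diagonal with distinct positive entries. For $r=1$, take $-1-\lambda$.

To pass from $r$ to $r+2$, first apply Lemma C.1(1). This adds $r$ bands and produces $A'$ with last diagonal entry $a>0$. Next put $D_1=D\oplus\delta_1\oplus0$, with $\delta_1>0$ small enough to preserve all witnesses. As $\lambda\to+\infty$,
$$\lambda^{-(r+1)}\det(zI-A'+\lambda D_1)\longrightarrow\delta_1\det(D)\,(z-a)$$
locally uniformly in $z$. Some eigenvalue therefore tends to $a>0$, which gives an unstable point beyond all previous witnesses.

Finally put $D_2=D\oplus\delta_1\oplus\delta_2$, with $\delta_2>0$ small enough to preserve that point and the earlier witnesses. Choose $\delta_1,\delta_2$ so that the diagonal entries stay distinct. Since $D_2$ is positive definite, $A'-\lambda D_2$ is stable for large $\lambda$. This closes one more band. The total gain is
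$$r+1=\lfloor(r+2)^2/4\rfloor-\lfloor r^2/4\rfloor.$$
For the base case $r=2$, apply the last two steps to the stable matrix $A'=\left(\begin{smallmatrix}-1&2\\-1&1\end{smallmatrix}\right)-\frac12I$, with $D$ empty.

Lemma C.1 now adds the $d-r$ non-diffusing species. Replacing $A$ by $A-t_0D$ moves the first witness to $k^2=0$ and makes $A$ stable. App. A gives the upper bounds. ∎

## D Proofs for the programmable head

### D.1 Proof of Theorem 5.1

*Construction.* Define two scales,
$$\alpha_i=(r+1)i\quad(0\le i<r),\qquad\beta_j=rj\quad(|j|\le2K/r),$$
with integer indices. The second has $m\le4K/r+1$ points, so $rm\le5K$.

Every integer $k\in[-K,K]$ has the form $\beta_j-\alpha_i$. Indeed, take $i\equiv-k\pmod r$. Then $k+\alpha_i$ is a multiple of $r$, and it lies in $[-K,2K]$ because $\alpha_i<r^2\le K$.

Let $\mathcal K\subseteq[-K,K]$ be the set of integers within $1/2$ of some point of $KS$. Put $W_{ij}=1$ if $\beta_j-\alpha_i\in\mathcal K$, and $W_{ij}=0$ otherwise. Define
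$$Z(\lambda)=\begin{pmatrix}\operatorname{diag}(\alpha_i+K\lambda)&\mathbf 1_r\mathbf 1_m^\top\\-W^\top&\operatorname{diag}(\beta_j)\end{pmatrix},\qquad
\widetilde F(\lambda)=\begin{pmatrix}Z(\lambda)/(2K)&-I\\I&0\end{pmatrix},$$
and set $F=e^{-2/(27K)}\widetilde F$. The width is $2(r+m)\le12K/r$.

For $|\lambda|\le1$, the diagonal entries of $Z$ lie in $[-2K,2K]$, and $\|Z\|\le2K+\sqrt{rm}\le4K$. Let $\Pi$ be the projection onto the first $r$ coordinates. Then $F(\lambda)=C(I+\lambda M)$ with
$$C=F(0),\qquad C^{-1}=e^{2/(27K)}\begin{pmatrix}0&I\\-I&Z(0)/(2K)\end{pmatrix},\qquad M=\begin{pmatrix}0&0\\-\Pi/2&0\end{pmatrix}.$$
This gives the stated rank and norms. The eigenvalues of $\widetilde F$ are the numbers $z\ne0$ for which $2K(z+1/z)$ is an eigenvalue of $Z$.

*Reduction to one collision.* Let $Z_0$ be $Z$ with its upper right block deleted. That block has rank one, so
$$\frac{\det(yI-Z)}{\det(yI-Z_0)}=1+\Phi(y),\qquad\Phi(y)=\sum_{i,j}\frac{W_{ij}}{(y-\alpha_i-K\lambda)(y-\beta_j)}.$$
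Given $y$, choose a nearest pole from each scale. Let $u,v$ be the reciprocals of their distances to $y$, and let $\Phi_0$ be the corresponding term of $\Phi$.

Each scale has spacing at least $r$. Its $l$-th nearest remaining pole is therefore at distance at least $lr/2$ from $y$. The remaining reciprocal distances in either scale sum to at most $2(1+\log5K)/r\le1/100$. Hence
$$|\Phi(y)-\Phi_0(y)|\le\frac{u+v}{100}+10^{-4}.\tag{3}$$

*Growth on $S$.* Let $\lambda\in S$. Some pair with $W_{ij}=1$ has its two poles within $1/2$ of each other. Write these poles as $y_0\pm\delta$, with $|\delta|\le1/4$, and put $y=y_0+\omega$.

On the disc $|\omega-\mathrm i|\le1/2$, these are the nearest poles, and $u,v\le2$. There
$$1+\Phi_0=\frac{\omega^2+1-\delta^2}{\omega^2-\delta^2},$$
which vanishes at the interior point $\mathrm i\sqrt{1-\delta^2}$. On the boundary of the disc, its modulus is at least
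$$\frac{3/4-1/16}{9/4+1/16}=\frac{11}{37},$$
while the error (3) is below $1/20$. By Rouché's theorem, $Z$ has an eigenvalue $y$ with $\operatorname{Im}y\ge1/2$.

Solve $2K(z+1/z)=y$ with $|z|=e^\sigma\ge1$. Then $4K\sinh\sigma\ge1/2$, so $\sigma\ge1/(9K)$. Multiplying by $e^{-2/(27K)}$ proves part 1.

*Decay away from $S$.* Suppose $\operatorname{dist}(\lambda,S)\ge65/K$. Whenever $W_{ij}=1$, the two corresponding poles are at least $64$ apart.

Let $y$ be at distance at least $1/8$ from $[-2K,2K]$. Then $u,v\le8$ and $|\Phi_0|\le8/32$, so (3) gives $|\Phi|\le1/2$. Thus $y$ is not an eigenvalue of $Z$. The block triangular form gives $\|(yI-Z_0)^{-1}\|\le8+64\sqrt{rm}$, and the Sherman–Morrison formula yields
$$\|(yI-Z)^{-1}\|\le\|(yI-Z_0)^{-1}\|+2\sqrt{rm}\,\|(yI-Z_0)^{-1}\|^2=O(K^{3/2}).\tag{4}$$

For $z=e^{\sigma+\mathrm i\theta}$ and $s\in[-1,1]$,
$$|z+1/z-s|^2=(2\cos\theta-s\cosh\sigma)^2+(4-s^2)\sinh^2\sigma\ge3\sigma^2.$$
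If $\sigma\ge1/(27K)$, then $y=2K(z+1/z)$ is at distance at least $2\sqrt3/27>1/8$ from $[-2K,2K]$. So the spectrum of $\widetilde F$ lies inside the circle $|z|=e^{1/(27K)}$.

On that circle,
$$(zI-\widetilde F)^{-1}=\frac{2K}{z}\begin{pmatrix}zI&-I\\I&zI-Z/(2K)\end{pmatrix}\begin{pmatrix}(yI-Z)^{-1}&0\\0&(yI-Z)^{-1}\end{pmatrix},$$
which has norm $O(K^{5/2})$ by (4). Cauchy's formula gives $\|\widetilde F^L\|\le c_0K^{5/2}e^{L/(27K)}$. Multiplying by $e^{-2L/(27K)}$ proves part 2. ∎

### D.2 Proof of Proposition 5.2

For part 1, put $n=\lfloor w/\gamma\rfloor$ and $t_l=\lambda_c-w+l\gamma$ for $0\le l\le2n$. Let $S$ consist of the $t_l$ with $l$ odd. The head has $n$ bands, so Theorem 4.1 gives $rd\ge2n$.

For part 2, fix unit vectors $u,v$. Since $P$ has degree at most $L$,
$$\tfrac12u^*\big[P(\lambda_c+s)+P(\lambda_c-s)\big]v=f(s^2)$$
for a polynomial $f$ of degree at most $L/2$. On $[\gamma^2,w^2]$, $|f|$ is bounded by the maximum in the statement.

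Bernstein's growth inequality states that a polynomial of degree $m$, bounded by $1$ on $[-1,1]$, has modulus at most $(|x|+\sqrt{x^2-1})^m$ at real $|x|>1$. The affine map from $[\gamma^2,w^2]$ to $[-1,1]$ sends $0$ to a point with $|x|=(w^2+\gamma^2)/(w^2-\gamma^2)$. At that point,
$$|x|+\sqrt{x^2-1}=\frac{w+\gamma}{w-\gamma}.$$
Since $f(0)=u^*P(\lambda_c)v$, taking the supremum over $u,v$ proves the claim. ∎

### D.3 Proof of Corollary 5.3

The symbol (1) is monotone, and $|\lambda'|$ is bounded below on $[q_0/2,\pi-q_0/2]$. So there is $c_1>0$ such that, for large $N$,
$$|\lambda(q)-\lambda(q')|\ge c_1/N$$
for every $q\in\Sigma$ and every other ring frequency $q'\in[0,\pi]$. Apply Theorem 5.1 with $S=\lambda(\Sigma)$, $K=\lceil65N/c_1\rceil$ and $r=\lfloor\sqrt K\rfloor$. Part 1 gives the growth on $\pm\Sigma$. Part 2, with $L\to\infty$, gives $\rho(J(q'))\le e^{-1/(27K)}$ at the remaining frequencies.

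For the lower bound, let $\Sigma$ contain every second ring frequency in $[q_0,\pi-q_0]$. This forces $\Omega(N)$ bands, and Proposition 4.2 gives $d(d+1)=\Omega(N)$. ∎
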